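# NEARLY CONTINUOUS EQUIVARIANCE WITH SQUARE-ROOT MANY EVALUATIONS IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting one frame makes any network exactly rotation equivariant, but its prediction can then jump by the full disagreement between frames. For $n$ labeled vectors spanning $\mathbb R^d$, continuous frame averaging removes the jumps with $\Theta(n)$ evaluations. What does it cost to shrink every jump to a fraction $\varepsilon$ of the disagreement while keeping equivariance exact? We study deterministic procedures that evaluate the network on transformed copies of the input. For $d\in\{2,3\}$, fixed $\varepsilon\in(0,1)$ and fixed output dimension, $\Theta(\sqrt n)$ evaluations are necessary and sufficient. For invariant scalar outputs, $O(\sqrt{n/\varepsilon}\log(2/\varepsilon))$ suffice. The construction lets the network's values drive a walk on a circle of frames and estimates the rotation number of that walk. Fixing the frames in advance is more expensive for $\varepsilon<1/2$: in every fixed dimension $d\ge2$, reducing scalar jumps by a fixed integer factor $r\geq2$ then costs $\Theta(n^{1-1/r})$ evaluations. Weighted averaging costs $\Theta(n)$ for every fixed $\varepsilon<1$. These results bound jump discontinuities and do not give Lipschitz constants.

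## 1 Introduction

One forward pass is enough for exact equivariance. Choose a frame from the input, evaluate a backbone network in that frame, and transport the result back (Puny et al., 2022; Kaba et al., 2023). The choice of frame must be discontinuous somewhere, and there the prediction can jump. Weighted frames repair this by averaging several transported predictions (Pozdnyakov & Ceriotti, 2023; Dym et al., 2024).

Anonymous (2026) showed that a continuous weighted frame for $n$ spanning vectors needs $\Theta(n)$ atoms. That paper also measures the jumps of hard selection in trained models. It tests truncation to a few frames, which saves evaluations but loses the continuity guarantee. This leaves the range between one and $\Theta(n)$ evaluations open. Can a smaller budget guarantee smaller jumps? We show that it can, provided the predictions are combined nonlinearly.

Let $n>d\ge2$, let $X=\{A\in\mathbb R^{d\times n}:\operatorname{rank}A=d\}$, and let $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$ act by left multiplication. Outputs lie in a nonzero Euclidean space $V$ with an orthogonal representation $\rho$. By *scalar outputs* we mean $V=\mathbb R$ with trivial action. A *backbone* is a continuous map $f:X\to V$. Its transported predictions and their *disagreement* are

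$$Y_A(g)=\rho(g)f(g^{-1}A),\qquad D_f(A)=\max_{g,g'\in G}\|Y_A(g)-Y_A(g')\|.\tag{1}$$

A *$k$-evaluation symmetrizer* $S$ is a deterministic procedure that receives $A$, reads $Y_A$ at no more than $k$ frames $g\in G$, and returns $Sf(A)\in V$. We require that $Sf$ be equivariant for every backbone, and that $Sf=f$ when $f$ is equivariant. Each frame may depend on the values already read. If the frames depend only on $A$, then $S$ is *nonadaptive*. A *weighted average* is the special case $Sf(A)=\int Y_A\,d\mu_A$, where $\mu$ is an equivariant, possibly discontinuous, family of probability measures with at most $k$ atoms.

We say that $S$ has *jump ratio at most $\varepsilon$* if, for every backbone $f$ and every $A\in X$,

$$\limsup_{B,B'\to A}\|Sf(B)-Sf(B')\|\le\varepsilon D_f(A).\tag{2}$$

Here $B$ and $B'$ may equal $A$. Hard selection satisfies (2) with $\varepsilon=1$, and a continuous weighted frame satisfies it with $\varepsilon=0$. Put $\gamma=\dim G+1=d(d-1)/2+1$.

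**Theorem 1 (Square-root many evaluations are necessary and sufficient).** *Let $d\in\{2,3\}$, $n>d$ and $0<\varepsilon<1$. There is a symmetrizer with jump ratio at most $\varepsilon$ that uses at most*

$$C\sqrt{n/\varepsilon}\,\log(2/\varepsilon)$$

*evaluations for scalar outputs, and at most $C_q\sqrt n\,\varepsilon^{-q-1/2}$ for any output representation of dimension $q$. Here $C$ is absolute and $C_q$ depends only on $q$. Conversely, for all $n>d\ge2$ and all $V\neq0$, every symmetrizer with jump ratio at most $\varepsilon<1$ needs*

$$k\ge\frac{\sqrt{n-d+1}}{2\gamma}.$$

Thus, in two and three dimensions, any fixed reduction of the jumps costs the same order of evaluations. The next theorem shows what happens under the usual restrictions on a symmetrizer.

**Theorem 2 (Frames chosen in advance).** *Let $n>d\ge2$, let $r\ge2$ be an integer, and let $1/r\le\varepsilon<1/(r-1)$. For scalar outputs, the least $k$ for which a nonadaptive symmetrizer has jump ratio at most $\varepsilon$ satisfies*

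$$\frac{(n-d+1)^{1-1/r}}{\gamma}\le k\le b^r-(b-1)^r,\qquad b=\big\lceil(d(n-d)+1)^{1/r}\big\rceil.$$

*For any $0\le\varepsilon<1$, a weighted average with jump ratio at most $\varepsilon$ needs $k\ge(1-\varepsilon)^2(n-d+1)/\gamma$.*

For scalar outputs in $\mathbb R^2$ and $\mathbb R^3$, the optimal costs are therefore as follows.

| Jump ratio | Weighted average | Nonadaptive | Adaptive |
|---|---|---|---|
| $1/2$ | $\Theta(n)$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ |
| $1/3$ | $\Theta(n)$ | $\Theta(n^{2/3})$ | $\Theta(n^{1/2})$ |
| $1/r$, $r\ge2$ fixed | $\Theta(n)$ | $\Theta(n^{1-1/r})$ | $\Theta(n^{1/2})$ |

The gap persists as $\varepsilon$ tends to zero. A nonadaptive ratio below $1/\lceil\ln n\rceil$ already requires linearly many evaluations. For fixed $0<\beta<1$, an adaptive symmetrizer reaches ratio $n^{-\beta}$ with $O(n^{(1+\beta)/2}\log n)$.

**The backbone chooses its frames.** Walk around a circle of frames, with a step length determined by the backbone's value at the current position. If the step map preserves cyclic order, the average step length is independent of the starting point. This average is Poincaré's rotation number. A walk of length $L$ compares it with every fraction of denominator at most $L$. There are about $L^2$ such fractions, which explains the square root.

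**Small jumps force shared evaluations.** The frames used on different sides of a discontinuity must overlap. Pairwise overlap among sets of size $k$ forces some frame to occur in a $1/k$ share of the sets, and at most $k^2$ frames can occur that often. A topological obstruction requires $\Omega(n)$ such frames at some input. Without adaptivity, smaller jumps force overlaps among more sets at once.

**Scope.** As in Anonymous (2026), inputs are labeled and have full rank. We count backbone evaluations, assume exact real arithmetic, and report no experiments. The constants in Theorem 1 are large, so that result is asymptotic. The nonadaptive construction helps at small sizes. For $d=3$ and $n=23$, it halves the worst-case scalar jump using 15 of the 61 Wronskian frames.

## 2 Related work

**Frames and continuity.** Dym et al. (2024) proved obstructions to continuous canonicalization and constructed continuous weighted frames. The closest work is Anonymous (2026), which determined the order of their support on full-rank inputs. We use its atlas, and we follow its appendix in applying Dold's theorem to a cyclic group of rotations. Its lower bound concerns weighted averages with $\varepsilon=0$. Ours allow jumps, nonlinear pooling and adaptivity.

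**Approximate symmetrization.** Sampling transformations gives equivariance in expectation (Kim et al., 2023), and sparse averages can approximate a full group average (Tahmasebi & Weber, 2026). We keep equivariance exact and bound the discontinuity for every backbone at every input.

**Quorums and agreement.** Pairwise intersecting sets of square-root size, and the corresponding load bound, are classical in distributed computing (Maekawa, 1985; Naor & Wool, 1998). The counting step in Section 4 is that load argument, extended to $r$-wise intersections. The nonadaptive construction is related to approximate agreement, where processes with overlapping views contract their disagreement (Dolev et al., 1986).

**Adaptive walks.** Input-driven walks that forget their starting points give square-root savings on random inputs in Benjamini et al. (2005). They also underlie the distributed discrete logarithm protocol of Dinur et al. (2018). Here preservation of cyclic order replaces randomness and gives a worst-case guarantee. Adaptivity also yields large savings when arbitrary continuous measurements are allowed (Krieg & Ullrich, 2026). Our measurements are point evaluations.

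**Equivariant topology.** The reduction from three dimensions to circles uses an equivariant self-map of $S^4$ of degree zero. Such a map, due to Floyd, was iterated by Conner & Montgomery (1962) to construct an action of $\mathrm{SO}(3)$ on Euclidean space without fixed points. Lemma 9 adapts their idea to an atlas.

## 3 Pooling over frames

The map $A\mapsto Y_A$ is continuous in the uniform norm, and $Y_{RA}(Rg)=\rho(R)Y_A(g)$. Hence $D_f$ is continuous and invariant.

**An atlas.** There are $m=d(n-d)+1$ matrices $P_j\in\mathbb R^{n\times d}$ such that some $AP_j$ is invertible for every $A\in X$ (Forbes & Guruswami, 2015; Anonymous, 2026, Theorem 6). Put $w_j(A)=\det(AP_j)^2/\max_i\det(AP_i)^2$. Let $g_j(A)$ be the polar factor of $AP_j$, multiplied on the right by a fixed reflection when needed to lie in $G$.

The weights $w_j$ are continuous and invariant, with maximum one. On $\{w_j>0\}$, the frame $g_j$ is continuous and satisfies $g_j(RA)=Rg_j(A)$.

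Both upper bounds approximate a continuous symmetrization without computing it exactly.

**Lemma 3 (Approximation suffices).** *Suppose each backbone $f$ is assigned a continuous equivariant function $F^*$, equal to $f$ when $f$ is equivariant. Suppose $k$ evaluations give an estimate with $\|\widehat F(A)-F^*(A)\|\le\frac\varepsilon2D_f(A)$ for all $A$. Then there is a $k$-evaluation symmetrizer with jump ratio at most $\varepsilon$. It is nonadaptive if the estimate is.*

*Proof.* Let $\bar g(A)=g_j(A)$ for the first $j$ with $w_j(A)=1$, and set
$$Sf(A)=\rho(\bar g(A))\widehat F(\bar g(A)^{-1}A).$$
The argument of $\widehat F$ depends only on the orbit of $A$, so $Sf$ is equivariant. Equivariance of $F^*$ gives $\|Sf-F^*\|\le\frac\varepsilon2D_f$. Continuity of $F^*$ and $D_f$ now gives (2). If $f$ is equivariant, then $D_f=0$ and $Sf=f$. □

**Proposition 4 (One batch of evaluations).** *Let $r\geq2$ and $b=\lceil m^{1/r}\rceil$. For scalar outputs, $b^r-(b-1)^r$ nonadaptive evaluations give jump ratio at most $1/r$.*

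*Proof.* Place the charts at the leaves of a tree of depth $r$ and branching number $b$, padding with leaves of weight zero. A leaf $j$ of positive weight has value $Y_A(g_j(A))$. Give each internal node $v$ the largest weight $w_v$ among its leaves, and ignore nodes of weight zero. A child $u$ of $v$ has penalty $\pi_u=\log(w_v/w_u)\ge0$. Let $u_*$ be the first child with zero penalty.

A node can combine its children's values $Z_u$ by one of three rules:

$$\min_u(Z_u+\pi_u)\ \le\ Z_{u_*}\ \le\ \max_u(Z_u-\pi_u).\tag{3}$$

Call them the minimum, selection and maximum rules. Each is nondecreasing in the $Z_u$ and takes a value between their minimum and maximum.

For $0\le j\le r$, let $U_j$ be the root value when the top $j$ levels use the minimum rule and the others use the maximum rule. Each $U_j$ is invariant. It is also continuous, because by induction a node's value is continuous wherever its weight is positive. Indeed, values are locally bounded, and a child whose weight tends to zero has a penalty tending to infinity, so it ceases to affect the node.

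Let $H_j$ use the minimum rule above level $j$, selection at level $j$, and the maximum rule below it. By (3), $U_j\le H_j\le U_{j-1}$. Therefore

$$\frac1r\sum_{j=1}^{r}U_j\ \le\ \widehat F:=\frac1r\sum_{j=1}^{r}H_j\ \le\ \frac1r\sum_{j=0}^{r-1}U_j.\tag{4}$$

The two continuous bounds differ by $(U_0-U_r)/r\le D_f/r$. Apply Lemma 3 with their midpoint as $F^*$.

Computing $\widehat F$ requires only leaves whose path from the root takes a selected child at least once. There are at most $b^r-(b-1)^r$ of these, and they depend only on $A$. □

**Forces.** The same batch serves any number of output vectors in $\mathbb R^3$. For each vector output and each $\theta\in S^2$, apply (4) to its components in direction $\theta$, obtaining $\widehat F_\theta$. Return $3\int\widehat F_\theta\,\theta\,d\theta$, where $d\theta$ is normalized surface measure. The corresponding integral of the midpoints is continuous and equivariant, and it reproduces equivariant backbones. Since $\int|\theta_1|\,d\theta=1/2$, each output vector jumps by at most $3/(2r)$ times its own disagreement.

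## 4 How many evaluations do smaller jumps require?

### 4.1 A topological obstruction

We restrict to the Stiefel manifold $\mathrm{St}=\{A:AA^\top=I_d\}$, which is $(n-d-1)$-connected (Husemoller, 1994). Dold's theorem says that, for a nontrivial finite group, an $s$-connected space has no equivariant map to a finite simplicial complex of dimension at most $s$ with a free action (Dold, 1983).

Fix a prime $p>n$ and a subgroup $\mathbb Z_p\subset G$ of planar rotations. Lift a triangulation of the manifold $\mathbb Z_p\backslash G$ to $G$. The group $\mathbb Z_p$ acts freely on the vertex set $\mathcal V$. Write $\phi_v:G\to[0,1]$ for the barycentric coordinates. At most $\gamma$ of them are positive at any frame.

**Lemma 5 (Heavy coordinates).** *Let $\xi:\mathrm{St}\to[0,\infty)^{\mathcal V}$ be $\mathbb Z_p$-equivariant, not necessarily continuous, with $\|\xi\|_1\le s$. Suppose that, for some $\delta,\tau>0$, every convex combination of values of $\xi$ on a ball of radius $\delta$ has a coordinate at least $\tau$. Then $s/\tau\ge n-d+1$.*

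*Proof.* Otherwise choose $0<\tau'<\tau$ with $s/\tau'<n-d+1$. Take a finite invariant set $\mathcal N\subset\mathrm{St}$ whose open $\delta$-balls cover $\mathrm{St}$, and put

$$x(A)=\frac{\sum_{B\in\mathcal N}(\delta-\|A-B\|)_+\,\xi(B)}{\sum_{B\in\mathcal N}(\delta-\|A-B\|)_+}.$$

The vector with coordinates $(x_v(A)-\tau')_+$ is continuous, equivariant and nonzero. It has at most $n-d$ positive coordinates. After normalization it maps $\mathrm{St}$ to the $(n-d-1)$-skeleton of the simplex on $\mathcal V$. Faces of this skeleton have fewer than $p$ vertices, so the action on it is free. This contradicts Dold's theorem. □

### 4.2 Shared evaluations

At every $A$, some equivariant backbone is nonzero: prescribe it on the free orbit of $A$, extend continuously, and average over $G$. By compactness, there is a finite list of equivariant backbones from which we can choose $e_A$ with $\|e_A(A)\|\ge1$ for each $A\in\mathrm{St}$.

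Given a $k$-evaluation symmetrizer, define a list of frames $T(A)$, padded by repetition to a fixed length.

- In the nonadaptive case, $T(A)$ lists the $k$ frames read at $A$.
- In the adaptive case, $T(A)$ lists the $2k$ frames read at $A$ for the backbones $0$ and $e_A$.

Make these choices on one representative of each orbit, and set $e_{RA}=e_A$ and $T(RA)=RT(A)$. Consider the points $g^{-1}A$ with $g\in T(A)$. In the first case, the values of $f$ there determine $Sf(A)$. In the second, agreement there with $0$ or with $e_A$ forces the output to be $0$ or $e_A(A)$, respectively. Equivariance of $Sf$ extends these statements from the representatives to all of $\mathrm{St}$.

Let $\overline T(A)=\{v:\phi_v(g)>0\text{ for some }g\in T(A)\}$.

**Lemma 6 (Common vertices).** *Let $r\ge2$, and let $S$ have jump ratio at most $\varepsilon<1/(r-1)$. Assume that $S$ is nonadaptive or that $r=2$. For some $\delta>0$, any $r$ inputs in a $\delta$-ball of $\mathrm{St}$ satisfy $\bigcap_{i=1}^r\overline T(A_i)\ne\varnothing$.*

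*Proof.* Otherwise there are sequences $A_{i,\ell}\to A$, for $1\le i\le r$, whose vertex sets have empty intersection for every $\ell$. Pass to a subsequence on which each list $T(A_{i,\ell})$ converges to a list $T_i$ and $e_{A_{r,\ell}}=e$ is fixed. Then $\|e(A)\|\ge1$.

No frame $g$ belongs to all the $T_i$, since a vertex with $\phi_v(g)>0$ would eventually belong to every $\overline T(A_{i,\ell})$. The action is free, so the finite sets $\{g^{-1}A:g\in T_i\}$ also have empty intersection. Choose a partition of unity $\chi_1,\dots,\chi_r$ on $X$ such that $\chi_i$ vanishes near the $i$-th set. Put

$$f_j=(\chi_1+\dots+\chi_j)\,e,\qquad 0\le j\le r.$$

Then $f_0=0$, $f_r=e$, and $D_{f_j}(A)\le\|e(A)\|$.

For large $\ell$, the backbones $f_i$ and $f_{i-1}$ agree at the points specified by $T(A_{i,\ell})$. Thus $Sf_i(A_{i,\ell})=Sf_{i-1}(A_{i,\ell})$. In the adaptive case this holds because $r=2$, so one of the two backbones is $0$ for $i=1$ and $e$ for $i=2$. Telescoping gives

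$$e(A_{r,\ell})=\sum_{i=1}^{r-1}\big(Sf_i(A_{i+1,\ell})-Sf_i(A_{i,\ell})\big).$$

By (2), $\|e(A)\|\le(r-1)\varepsilon\|e(A)\|$, a contradiction. □

*Proof of the adaptive and nonadaptive lower bounds.* Let $\xi(A)$ be the indicator vector of $\overline T(A)$. We have $\|\xi\|_1\le s$, with $s=\gamma k$ in the nonadaptive case and $s=2\gamma k$ in the adaptive case.

A convex combination $x$ of these vectors over a $\delta$-ball lists the inclusion probabilities of a random vertex set. By Lemma 6, $r$ independent copies of that set always share a vertex. Hence

$$1\le\sum_vx_v^r\le s\,(\max_vx_v)^{r-1}.$$

Lemma 5 applies with $\tau=s^{-1/(r-1)}$ and gives $s^{r/(r-1)}\ge n-d+1$. This proves the nonadaptive bound of Theorem 2 and, with $r=2$, the lower bound of Theorem 1. □

*Proof of the bound for weighted averages.* Put $\xi_v(A)=\int\phi_v\,d\mu_A$. This is a probability vector with at most $\gamma k$ nonzero coordinates. Fix $\varepsilon<\varepsilon'<1$.

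Sufficiently close inputs in $\mathrm{St}$ have vectors within total variation distance $\varepsilon'$. If not, there are sequences $B_\ell,B'_\ell\to A$ and a fixed $W\subset\mathcal V$ whose masses under $\xi(B_\ell)$ and $\xi(B'_\ell)$ differ by more than $\varepsilon'$. Extend the function $g^{-1}A\mapsto\sum_{v\in W}\phi_v(g)$ to a backbone $f$. Then $D_f(A)\le1$, while the jump at $A$ is at least $\varepsilon'$.

For two such vectors $\xi,\xi'$, Cauchy–Schwarz gives

$$\langle\xi,\xi'\rangle\ge\sum_v\min(\xi_v,\xi'_v)^2\ge\frac{(1-\varepsilon')^2}{\gamma k}.$$

Every convex combination $x$ over a small ball therefore has $\max_vx_v\ge\|x\|_2^2\ge(1-\varepsilon')^2/(\gamma k)$. Apply Lemma 5 with $s=1$ and let $\varepsilon'\downarrow\varepsilon$. Together with Proposition 4, this completes Theorem 2. □

## 5 An adaptive square-root construction

We first construct a nonlinear mean for functions with values in $[0,1]$. Function spaces carry the uniform norm. A family of functionals $E_A$ is *invariant* if $E_{RA}(u(R^{-1}\cdot))=E_A(u)$.

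**Proposition 7 (A mean that is cheap to approximate).** *Let $d\in\{2,3\}$ and let $r\ge1$ be an integer. There is an invariant family $E_A:C(G,[0,1])\to[0,1]$, jointly continuous in $(A,u)$ and nondecreasing in $u$, with the following properties for some $K=O(\sqrt{nr})$.*

1. *Each $A$ has a set $Q_A$ of at most $K$ frames such that $E_A(u)=0$ if $u=0$ on $Q_A$, and $E_A(u)=1$ if $u=1$ on $Q_A$.*
2. *At most $K$ adaptive evaluations of $u$ determine $E_A(u)$ to within $1/r$.*

The proof needs two geometric facts. Write $\mathbb T=\mathbb R/\mathbb Z$, with distance $|x-y|$, and set $h=1/(40n)$. The first fact gives a continuous planar frame whose atoms are evenly spread, however the input points cluster.

**Lemma 8 (An equivariant net).** *There is a weakly continuous family of finitely supported positive measures $\lambda_z$ on $\mathbb T$, indexed by $z\in\mathbb C^n\setminus\{0\}$, with these properties. Multiplying $z$ by $e^{2\pi it}$ translates $\lambda_z$ by $t$. Every closed arc of radius $h$ has mass at least $1/4$. Every closed arc of radius $2h$ contains at most ten atoms and has mass at most five.*

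Let $R_t$ be rotation by $2\pi t$ in the first two coordinates. A *circle of frames* is a coset $\{gR_t:t\in\mathbb T\}$. Although continuously selecting frames takes linearly many atoms, selecting circles takes boundedly many.

**Lemma 9 (Boundedly many circles).** *For $d\in\{2,3\}$, there is a weakly continuous equivariant family $\nu_A$, $A\in X$, of probability measures on the space of circles of frames, each with at most eight atoms.*

Appendices A.1 and A.2 prove these lemmas.

**Rotation numbers.** Let $\psi$ be an increasing homeomorphism of $\mathbb R$ with $\psi(x+1)=\psi(x)+1$. The limit $\operatorname{rot}\psi=\lim_k(\psi^k(x)-x)/k$ exists and is independent of $x$. It is continuous and nondecreasing in $\psi$, and unchanged under conjugation by a translation (Katok & Hasselblatt, 1995, Section 11.1). If $k\geq1$ and $k\alpha$ is an integer, iteration gives

$$\psi^k(0)\ge k\alpha\ \Rightarrow\ \operatorname{rot}\psi\ge\alpha,\qquad \psi^k(0)\le k\alpha\ \Rightarrow\ \operatorname{rot}\psi\le\alpha.\tag{5}$$

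*Proof of Proposition 7.* We construct the mean on one circle and then average over $\nu_A$.

*Interpolation.* For $v\in C(\mathbb T)$, put $\kappa(x,y)=(2h-|x-y|)_+$ and

$$(I_zv)(x)=\frac{\int\kappa(x,y)v(y)\,d\lambda_z(y)}{\int\kappa(x,y)\,d\lambda_z(y)}.$$

The denominator is at least $h/4$. Each value of $I_zv$ is a convex combination of at most ten values of $v$. Away from finitely many points,

$$|(I_zv)'(x)|=\frac{\big|\int\partial_x\kappa(x,y)\,(v(y)-I_zv(x))\,d\lambda_z(y)\big|}{\int\kappa(x,y)\,d\lambda_z(y)}\le800n\,(\max v-\min v).\tag{6}$$

Weak continuity of $\lambda_z$ and (6) show that $I_zv$ depends continuously on $(z,v)$ in the uniform norm.

*Step lengths.* Let $L=\lceil80\sqrt{n(r+1)}\rceil$. At least half the pairs in $\{1,\dots,L\}^2$ are coprime, because the sum of $p^{-2}$ over primes is less than $1/2$. Hence $(0,1]$ contains at least $L^2/4\ge1600n(r+1)$ fractions of denominator at most $L$. By the pigeonhole principle, we can fix $r+1$ of them with

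$$\alpha_0<\alpha_1<\dots<\alpha_r,\qquad\alpha_r-\alpha_0\le\frac1{1600n}.$$

Let $\sigma:[0,1]\to[\alpha_0,\alpha_r]$ interpolate linearly between the values $\sigma(j/r)=\alpha_j$. For $u\in C(\mathbb T,[0,1])$, define

$$\psi_{z,u}(x)=x+I_z(\sigma\circ u)(x),\qquad \mathcal E(z,u)=\sigma^{-1}(\operatorname{rot}\psi_{z,u}).\tag{7}$$

By (6), $\psi_{z,u}$ has slope at least $1/2$, so it is an increasing homeomorphism. Its rotation number lies in $[\alpha_0,\alpha_r]$. Thus $\mathcal E$ is well defined, jointly continuous and nondecreasing in $u$. Replacing $(z,u)$ by $(e^{-2\pi it}z,u(\cdot+t))$ conjugates $\psi_{z,u}$ by a translation and leaves $\mathcal E$ unchanged.

*Evaluation.* The first $L$ iterates of $0$ require at most $10L$ values of $u$. For every $j$, (5) then certifies either $\mathcal E\ge j/r$ or $\mathcal E\le j/r$. These comparisons locate $\mathcal E$ in an interval of length at most $1/r$.

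Consider the at most $20L$ points read in the two runs for $u\equiv0$ and $u\equiv1$. If $u$ vanishes on them, its first $L$ iterates are $\alpha_0,2\alpha_0,\dots,L\alpha_0$. Both implications in (5) apply, so $\mathcal E=0$. In the same way, $\mathcal E=1$ if $u=1$ on these points.

*Averaging over circles.* For $A\in X$ and $g\in G$, let $z(A,g)\in\mathbb C^n$ collect the first two coordinates of the columns of $g^{-1}A$. It is nonzero because $A$ has full rank. For $u\in C(G,[0,1])$, the number $\mathcal E(z(A,g),t\mapsto u(gR_t))$ depends on $g$ only through its circle, by the translation invariance just proved. It is jointly continuous. It is also unchanged when $(A,g,u)$ is replaced by $(RA,Rg,u(R^{-1}\cdot))$.

Let $E_A(u)$ be its integral against $\nu_A$. Using the preceding evaluations on each of the at most eight circles proves both properties with $K=160L$. □

The backbone's range is unknown, and the allowed error is proportional to its disagreement. Rescaling by the observed range would make the target of approximation depend discontinuously on the starting frame. The next lemma avoids this by using fixed dyadic scales. Write $\operatorname{osc}y=\max y-\min y$.

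**Lemma 10 (Unknown range).** *Let $E$, $r\ge6$ and $K$ be as in Proposition 7. There are jointly continuous invariant families $\Phi_A,\Psi_A:C(G)\to\mathbb R$ that reproduce constants and satisfy the following.*

1. *$O(K\log r)$ evaluations determine $\Phi_A(y)$ to within $(104/r)\operatorname{osc}y$.*
2. *$O(Kr)$ evaluations determine $\Psi_A(y)$ to within $(4/r)\operatorname{osc}y$. Moreover, $\Psi_A$ is 1-Lipschitz and commutes with adding constants.*

Appendix A.3 gives the proof.

*Proof of the upper bounds in Theorem 1.* For scalar outputs, take $r=\lceil208/\varepsilon\rceil$ and $F^*(A)=\Phi_A(Y_A)$. Lemma 3 gives the result with $O(\sqrt{nr}\log r)$ evaluations.

For $\dim V=q$, we use the integral formula for the Steiner point, with $\Psi_A$ in place of a maximum:

$$F^*(A)=q\int_{\|\theta\|=1}\Psi_A(\langle\theta,Y_A\rangle)\,\theta\,d\theta.$$

Here $d\theta$ is the uniform probability measure, so $q\int\theta\theta^\top d\theta=I$. This $F^*$ is continuous and equivariant, and equals $f$ when $f$ is equivariant.

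Evaluate $f(A)$ once and put $Z=Y_A-f(A)$, so that $\|Z\|_\infty\le D_f(A)$. Then

$$F^*(A)=f(A)+q\int\Psi_A(\langle\theta,Z\rangle)\,\theta\,d\theta.$$

The coefficient $\Psi_A(\langle\theta,Z\rangle)$ is $D_f(A)$-Lipschitz in $\theta$. Estimate it on a $1/r$-net of the sphere with $O_q(r^{q-1})$ points, and use the nearest estimate at every other $\theta$. The error in $F^*(A)$ is at most $5qD_f(A)/r$. Take $r=\lceil10q/\varepsilon\rceil$ and apply Lemma 3. The cost is $O_q(r^q\sqrt{nr})$. □

## 6 Discussion and Open Questions

**Dependence on the jump ratio.** Theorem 1 is tight in $n$ for fixed $\varepsilon$, but our adaptive lower bound does not grow as $\varepsilon$ decreases. Is $\sqrt{n/\varepsilon}$ the correct order for scalar outputs throughout $1/n\le\varepsilon\le1/2$?

**Higher dimensions and larger outputs.** The adaptive construction uses the cyclic order on a single circle, so it does not cover $d\ge4$. Its cost also grows quickly with the output dimension. Section 3 gives sublinear bounds for scalar outputs in every fixed dimension and for the forces on all particles. The optimal adaptive costs in these cases are open.

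**Steep continuous transitions.** A jump bound does not control how quickly the continuous function $F^*$ varies. In three dimensions, Lemma 9 composes linearly many maps and may produce very steep transitions. It remains to obtain the same evaluation count with a useful guarantee for perturbations of prescribed size.

## A Theory details and proofs

### A.1 The equivariant net

*Proof of Lemma 8.* We place atoms at regularly spaced levels of two functions, at least one of which increases near every point.

*Atoms from a function.* Let $v:\mathbb T\to(-\infty,1]$ be continuous with mean zero, and let $\Theta$ be its periodic antiderivative of mean zero. Define

$$\Lambda(v)=\sum_{x:\,\Theta(x)\in h\mathbb Z}\Big(\min_{|y-x|\le h}v(y)-\tfrac12\Big)_+\delta_x,$$

omitting terms of weight zero. This construction commutes with translations, and every weight is at most $1/2$.

Distinct atoms are at distance at least $h$. Otherwise $1/2<v\le1$ on the short arc between them, so their values of $\Theta$ would differ by a number in $(0,h)$. In particular, a closed arc of radius $2h$ contains at most five atoms.

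The measure $\Lambda(v)$ is weakly continuous in $v$. If $v_\ell\to v$ uniformly, then $\Theta_\ell\to\Theta$ in $C^1$, and the weight functions converge uniformly. Each atom of $\Lambda(v)$ is a transverse level crossing, so it is a limit of atoms of $\Lambda(v_\ell)$ with convergent weights. The remaining atoms number at most $1/h$, and their weights tend to zero. Indeed, a sequence of them with weights bounded below would accumulate at an atom of $\Lambda(v)$, violating the separation just proved.

Finally, suppose $v\ge3/4$ on $[x-2h,x+2h]$. Then $\Theta$ increases by at least $3h/2$ across $[x-h,x+h]$. That arc therefore contains an atom of weight at least $1/4$.

*Two functions suffice.* For $z_j\ne0$, put $t_j=\arg(z_j)/(2\pi)\in\mathbb T$. Define

$$a(x)=\sum_{z_j\ne0}\frac{|z_j|^2}{\|z\|^2}\,\frac{(h-|x-t_j|)_+}{h^2},\qquad b(x)=\min\Big\{1,\ 4\max_{|y-x|\le4h}a(y)\Big\}.$$

Both functions depend continuously and equivariantly on $z$. We have $\int a=1$. Since $b$ vanishes outside the $5h$-neighborhoods of the $t_j$, we also have $\int b\le10hn=1/4$. Set

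$$v_1=1-a,\qquad v_2=b-\int b,\qquad\lambda_z=\Lambda(v_1)+\Lambda(v_2).$$

Fix $x$. If $a\le1/4$ throughout $[x-2h,x+2h]$, then $v_1\ge3/4$ there. Otherwise $b=1$ on that entire arc, so $v_2\ge3/4$ there. In either case $\lambda_z([x-h,x+h])\ge1/4$. Adding the two upper bounds gives at most ten atoms, of total mass at most five, in an arc of radius $2h$. □

### A.2 Selecting circles

*Proof of Lemma 9.* For $d=2$, the circles are the components of $G$, and we weight them equally.

Let $d=3$. Let $\Sigma\cong S^4$ be the unit sphere, in the Frobenius norm, of traceless symmetric $3\times3$ matrices. Such matrices satisfy $\operatorname{tr}M^4=\frac12(\operatorname{tr}M^2)^2$. Hence

$$\varphi(M)=\sqrt6\,(M^2-I/3)$$

maps $\Sigma$ to itself and commutes with orthogonal conjugation. We have $\varphi(-M)=\varphi(M)$, while the antipodal map of $S^4$ has degree $-1$. Thus $\varphi$ has degree zero and is homotopic to a constant (Hatcher, 2002, Corollary 4.25). Fix a homotopy $\Gamma_t$, $0\le t\le1$, with $\Gamma_0=\varphi$ and $\Gamma_t\equiv M_*$ for $t\ge1/2$. It need not be equivariant.

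Use the atlas of Section 3, and put $X_j=\{A:\max_{i\le j}w_i(A)>1/2\}$, with $X_0=\varnothing$. We construct continuous maps $M_j:X_j\to\Sigma$ satisfying $M_j(RA)=RM_j(A)R^\top$. On $\{w_j>1/2\}$, set $M_j=g_jM_*g_j^\top$. On $X_{j-1}$, set

$$M_j=\begin{cases}g_j\,\Gamma_{w_j}(g_j^\top M_{j-1}g_j)\,g_j^\top,&w_j>0,\\ \varphi(M_{j-1}),&w_j=0.\end{cases}$$

This is continuous at $w_j=0$, because $\Gamma_t\to\varphi$ uniformly and $\varphi$ commutes with conjugation. The definitions on the two open sets agree on their intersection, and both are equivariant. Since $X_m=X$, we obtain a map $M=M_m$ on all inputs.

The eigenvalues $\ell_1\ge\ell_2\ge\ell_3$ of $M(A)$ are not all equal. A circle of frames is determined by the common third column and determinant of its members. Divide the weight $(\ell_1-\ell_2)/(\ell_1-\ell_3)$ equally among circles whose third column is a unit eigenvector for $\ell_1$. Divide the remaining weight $(\ell_2-\ell_3)/(\ell_1-\ell_3)$ in the same way for $\ell_3$.

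Whenever one of these weights is positive, its eigenvalue is simple. Its eigenline then varies continuously and determines at most four circles. Where the eigenvalue is multiple, the weight vanishes. The resulting measure is therefore weakly continuous and equivariant, with at most eight atoms. □

### A.3 Removing the dependence on the range

*Proof of Lemma 10.* Write $[t]=\min\{1,\max\{0,t\}\}$. For $y\in C(G)$ and $i,a\in\mathbb Z$, define

$$c_{i,a}=E_A([2^{-i}y-a]).$$

Each $c_{i,a}$ is jointly continuous and invariant in $(A,y)$. With $K$ evaluations of $y$, we can estimate it to within $1/r$ by a number in $[0,1]$. It is nonincreasing in $a$. The inequalities $[2t]\ge[t]\ge[2t-1]$ give

$$c_{i,2a}\ge c_{i+1,a}\ge c_{i,2a+1}.\tag{8}$$

Both algorithms begin by reading $y$ on $Q_A$. Let $y_-$ and $y_+$ be the smallest and largest values found, and put $\Delta=y_+-y_-\le\operatorname{osc}y$. Proposition 7 gives

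$$c_{i,a}=1\ \text{ if }(a+1)2^i\le y_-,\qquad c_{i,a}=0\ \text{ if }a2^i\ge y_+.\tag{9}$$

When $2^i\ge\Delta$, these conditions decide all but at most two indices $a$.

Let $\chi:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\chi(0)=0$ and $\chi(1)=1$. Define a location estimate at scale $2^i$ by

$$\beta_i=2^i\sum_{a\in\mathbb Z}\big(\chi(c_{i,a})-\mathbf 1_{a<0}\big).$$

This sum is locally finite in $(A,y)$, so $\beta_i$ is continuous and invariant. By (9), it lies in $[y_--2^i,y_++2^i]$. By (8),

$$|\beta_i-\beta_{i+1}|\le2^i\sum_a\big(\chi(c_{i,2a})-\chi(c_{i,2a+1})\big)\le2^i.\tag{10}$$

**The functional $\Psi$.** Take $\chi(t)=t$ and set $\Psi_A(y)=\lim_{i\to-\infty}\beta_i$. Convergence is uniform, with $|\Psi_A(y)-\beta_i|\le2^i$. The limit is continuous, invariant and nondecreasing in $y$. Shifting the index $a$ shows that it commutes with adding dyadic constants. Monotonicity extends this to all constants and then implies that $\Psi_A$ is 1-Lipschitz.

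If $\Delta=0$, its value is $y_-$. In particular, it reproduces constants. Otherwise choose $i$ with $\Delta/(2r)<2^i\le\Delta/r$. At most $\Delta2^{-i}+2\le2r+2$ indices are undecided by (9). Estimating their coefficients costs $O(Kr)$ evaluations and gives total error at most

$$2^i+\frac{\Delta+2^{i+1}}r\le\frac{4\Delta}r.$$

**The functional $\Phi$.** We reduce the cost by stopping the refinement when three coefficients lie in $[1/3,2/3]$. Now take

$$\chi(t)=[3t-1],\qquad\omega(t)=[3\min\{t,1-t\}].$$

Let $W_i$ be the third largest of the numbers $\omega(c_{i,a})$, $a\in\mathbb Z$, counted with multiplicity. Then $W_i=0$ whenever $2^i\ge\Delta$. Put $s_i=1-\max_{j\ge i}W_j$. For any $I$ with $2^I\ge\Delta$, define

$$\Phi_A(y)=\beta_I+\sum_{i<I}s_i(\beta_i-\beta_{i+1}).\tag{11}$$

Since $s_i=1$ for $2^i\ge\Delta$, this does not depend on $I$ or on the choice of $Q_A$. Locally we can use one $I$ with $2^I>\operatorname{osc}y$, and (10) gives uniform convergence. Thus $\Phi$ is continuous and invariant. If $\Delta=0$, the series telescopes to $y_-$, which the algorithm returns. In particular, $\Phi$ reproduces constants.

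Suppose $\Delta>0$ and choose $I$ with $\Delta\le2^I<2\Delta$. Call $a$ *central at scale $i$* if $c_{i,a}\ge1/3$ and $c_{i,a+1}\le2/3$.

If we know that $c_{i,b}\ge1/3$ and $c_{i,b+3}\le2/3$, then estimates of the two intervening coefficients locate a central index. Indeed, $1/r\le1/6$, so an estimate at least $1/2$ certifies a value at least $1/3$, and a smaller estimate certifies a value at most $2/3$. At scale $I$, (9) supplies $b=\lfloor2^{-I}y_-\rfloor-1$. A central index $a$ at scale $i+1$ supplies $b=2a$ at scale $i$, by (8). We can therefore follow central indices down the scales with two estimates per scale.

For a central index $a$, the sequence $\omega(c_{i,a'})$ is nondecreasing for $a'\le a$ and nonincreasing for $a'\ge a+1$. Its three largest values occur among $a-2,\dots,a+3$. Estimating these six coefficients gives $W_i$ to within $3/r$. The estimates from scale $I$ down to scale $i$ then give $\widehat s_i$ with $|\widehat s_i-s_i|\le3/r$.

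If $W_i<1$, then $c_{i,a-2}>2/3$ and $c_{i,a+3}<1/3$. Consequently

$$\beta_i=2^i\Big(a-1+\sum_{a'=a-1}^{a+2}\chi(c_{i,a'})\Big).$$

At every scale, define $\widehat\beta_i$ by inserting the estimates in this formula. When $W_i<1$, its error is at most $12\cdot2^i/r$. Let $\widehat\delta_i$ be $\widehat\beta_i-\widehat\beta_{i+1}$ clipped to $[-2^i,2^i]$. If $s_i>0$, then $W_i,W_{i+1}<1$, and (10) gives

$$|\widehat\delta_i-(\beta_i-\beta_{i+1})|\le36\cdot2^i/r.$$

Whether or not $s_i>0$, it follows that

$$|\widehat s_i\widehat\delta_i-s_i(\beta_i-\beta_{i+1})|\le|\widehat s_i-s_i|\,2^i+s_i\,|\widehat\delta_i-(\beta_i-\beta_{i+1})|\le39\cdot2^i/r.$$

Put $J=\lceil\log_2r\rceil$ and return $\widehat\beta_I+\sum_{i=I-J}^{I-1}\widehat s_i\widehat\delta_i$. The omitted tail of (11) is at most $2^I/r$. The total error is therefore at most

$$(12+39+1)\,2^I/r\le104\Delta/r.$$

Each of the $J+1$ scales requires at most eight estimates, so the cost is $O(K\log r)$. □
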